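# A Short Proof of Unavoidable Representation Distortion in Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a trained Graph Neural Network (GNN) drifts when its input graph keeps growing. For a single-layer network with perturbed weights, Lu et al. (2024) bound this drift from below by a quantity that strictly increases with time. We give a short proof of their theorem, with the same constant. One variance inequality removes the network, one conditional mean gives the bound, and monotonicity is read off each trajectory. The argument also makes explicit a hypothesis that the original proof uses tacitly: new features must remain centered once the edges are known. A counterexample shows that the statement is false without a condition of this kind. Finally, we show that removing the network loses nothing, so our argument applies to every graph process on which the bound holds for all trained weights.

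## 1 Introduction

GNNs are often trained once and then used on graphs that continue to grow, such as citation and social networks. Every new neighbor changes what a node aggregates, so its representation moves away from the one seen in training. Lu et al. (2024, Theorem 1) quantify this effect for a single-layer graph convolutional network (GCN) with Leaky ReLU activation. Their bound motivates their method for monitoring a deployed model without labels.

Their proof, the only one we know of, works on the full formula for the network output. It expands three squares and discards a cross term from each. It then approaches monotonicity through an auxiliary lower bound, a tail integral and a comparison of degree distributions. However, all of this can be avoided by studying the network and the graph separately.

Our contributions are the following:

- We prove the lower bound and its strict growth in three short steps, without expanding a square or examining a degree distribution. (see Section 3, and Appendix A for the complete proof)
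- We show that the zero-mean assumption, read literally, is insufficient, and we state it in the form that the proof needs. (see Sections 2.3 and 4)
- We determine exactly which graph processes satisfy the bound for all trained weights. This shows that the shorter argument gives up no generality. (see Section 4)

## 2 Preliminary

### 2.1 Notations

**Graph.** The graph $\mathcal G_t$ at time $t\ge0$ has nodes $1,\dots,n+t$, adjacency matrix $A_t$ and feature matrix $X_t$ with rows $x_k\in\mathbb R^d$. Fix a node $i\le n$. Its neighborhood at time $t$ is $\mathcal N_t(i)$, of size $d_t(i)$. We require $d_0(i)\ge1$, which is automatic with self-loops. Norms are Euclidean.

**Neighborhood Average.** We write

$$
m_t=\frac1{d_t(i)}\sum_{k\in\mathcal N_t(i)}x_k,\qquad
S=\sum_{k\in\mathcal N_0(i)}x_k,\qquad
v_t=\left(\frac1{d_t(i)}-\frac1{d_0(i)}\right)S .
$$

### 2.2 Problem Formulation

The model is that of Lu et al. (2024). Let $\sigma(u)=\max(u,\beta u)$ be the Leaky ReLU with slope $0<\beta\le1$, applied coordinatewise. A GCN of width $N$ has parameters $\theta=(a,W,b)$, where $a,b\in\mathbb R^N$ and $W\in\mathbb R^{N\times d}$. Its output on node $i$ is

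$$
f_t(i;\theta)=a^\top h_t,\qquad h_t=\sigma(Wm_t+b).
$$

The parameters are a random perturbation of an arbitrary vector $\theta^*$ of trained weights. The coordinates of $\theta-\theta^*$ are uniform on $[-\xi,\xi]$, with $\xi>0$, and are independent of each other and of the graph process. The quantity to be bounded is the expected distortion

$$
\ell_t(i)=\mathbb E\,|f_t(i;\theta)-f_0(i;\theta)|^2\in[0,\infty].
$$

### 2.3 Unavoidable Representation Distortion

**Assumption 1 (Graph Evolution Process).**

1. The law of $X_0$ is continuous, in the sense that every proper linear subspace has probability zero.
2. Step $t\ge1$ adds node $n+t$ and its edges, and leaves the rest of the graph unchanged. Each earlier node has a positive probability of being linked to it.
3. New features are centered given the initial graph and the edges: $\mathbb E[x_{n+t}\mid\mathcal G_0,A_\tau]=0$ for $1\le t\le\tau$.

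**Remark 1.** Items (1) and (2) are those of Lu et al. Their third item is printed as

$$
\mathbb E[x_{n+t}\mid\mathcal G_0,\dots,\mathcal G_{t-1}]=0. \tag{P}
$$

When their proof discards the cross term between old and new neighbors, it treats the new features as centered with $\mathcal N_\tau(i)$ and $d_\tau(i)$ held fixed. Item (3) states this explicitly. It follows from (P) whenever the attachment rule ignores the features of the new nodes. Under (P) alone the lower bound is false, so we do not claim it there. Section 4 proves both facts.

**Theorem 1 (Lu et al., 2024).** *Under Assumption 1, for every $\theta^*$, every $i\le n$ and every $\tau\ge0$,*

$$
\ell_\tau(i)\ \ge\ \phi_\tau(i)\triangleq\frac{N\beta^2\xi^4}{9}\,
\mathbb E\left[\left(\frac1{d_\tau(i)}-\frac1{d_0(i)}\right)^2\Big\|\sum_{k\in\mathcal N_0(i)}x_k\Big\|^2\right].
$$

*Moreover, $\phi_{\tau+1}(i)>\phi_\tau(i)$ whenever $\phi_\tau(i)$ is finite.*

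**Remark 2.** The proof is in Appendix A. Finiteness is implicit in the original claim of strict growth, and it holds if $X_0$ has finite second moments. The monotonicity statement uses only items (1) and (2).

## 3 Methodology

### 3.1 Separating the Network from the Graph

**Network.** The network sees the graph only through $m_t$. Its three stages $W$, $\sigma$ and $a$ multiply the mean squared distance between two inputs by at least $N\xi^2/3$, $\beta^2$ and $\xi^2/3$. The product of these factors is the constant in Theorem 1.

**Graph.** The vector $v_\tau$ is the conditional mean of the displacement $m_\tau-m_0$. Centered newcomers dilute the original neighbors, so the conditional mean of $m_\tau$ slides from $m_0$ toward the origin and never moves back. This one observation gives both the bound and its growth.

### 3.2 Comparison with the Original Argument

We keep the two numerical inputs of Lu et al., namely the variance $\xi^2/3$ and the minimal slope $\beta$. The surrounding steps change as follows.

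| Task | Lu et al. (2024, Appendix B) | This paper |
|---|---|---|
| Weights | Split $a$ at $a^*$ and expand, then do the same for $W$ at $W^*$ | One variance inequality for both layers, in which $\theta^*$ never appears |
| New neighbors | Split the neighbor sum inside each neuron and expand | One conditional mean, taken after the weights are gone |
| Strict growth | Pass to a smaller quantity, write a tail integral, compare distribution functions | $\Vert v_\tau\Vert$ is monotone on every trajectory |

The last change also closes a gap. The original argument shows that a lower bound for $\phi_\tau(i)$ increases, which does not by itself imply that $\phi_\tau(i)$ increases.

## 4 A Closer Look at the Zero-Mean Assumption

This section concerns the scope of Theorem 1. Its proof uses nothing from here.

**When Does (P) Suffice?** Let $\mathcal F_r$ be the $\sigma$-field generated by $(\mathcal G_0,A_r)$. These fields increase, because $A_{r-1}$ is a submatrix of $A_r$. Suppose that each $A_r$ is conditionally independent of $x_{n+1},\dots,x_{n+r}$ given $\mathcal F_{r-1}$. This covers preferential attachment (Barabási & Albert, 1999), and any other rule that consults only the topology and the initial graph. For $t\le\tau$ we then have

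$$
\mathbb E[x_{n+t}\mid\mathcal F_\tau]=\mathbb E[x_{n+t}\mid\mathcal F_{\tau-1}]=\dots=\mathbb E[x_{n+t}\mid\mathcal F_{t-1}].
$$

The last term vanishes by (P) and the tower property, so item (3) holds.

**Does (P) Always Suffice?** No. Fix $A_0$, let $X_0$ be standard Gaussian, and toss an independent fair coin at each step.

- On heads, the new node has feature $m_0$ and links to all earlier nodes.
- On tails, it has feature $-m_0$ and links to none.

Items (1) and (2) and condition (P) all hold. Every new neighbor of $i$ has feature $m_0$, so $m_\tau=m_0$ at all times. Hence $\ell_\tau(i)=0<\phi_\tau(i)$ for every $\tau\ge1$ and every $\theta^*$.

The next result identifies the weakest condition that can replace item (3).

**Theorem 2.** *For any process satisfying items (1) and (2), and any fixed $N,\beta,\xi,i,\tau$,*

$$
\inf_{\theta^*}\ell_\tau(i)=\frac{N\beta^2\xi^4}{9}\,\mathbb E\|m_\tau-m_0\|^2 .
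$$

*Consequently, $\ell_\tau(i)\ge\phi_\tau(i)$ holds for all $\theta^*$ if and only if*

$$
\mathbb E\|m_\tau-m_0\|^2\ \ge\ \mathbb E\|v_\tau\|^2. \tag{C}
$$

**Remark 3.** The proof is in Appendix B. Our proof of Theorem 1 uses item (3) only to obtain (C). With (C) in place of (3), it therefore covers every process for which the bound holds for all $\theta^*$. Taking all new features equal to zero gives equality in (C), so the constant in Theorem 1 is optimal.

## 5 Conclusions

The distortion bound of Lu et al. follows from a variance inequality for the network and a conditional mean for the graph. Its strict growth comes directly from the growth of the degree. Separating the two parts also shows the limit of the result: if nodes choose their neighbors by their features, a graph can grow without changing the representation of a given node.

## Appendix A: Proof for Theorem 1

*Proof.* Let $s=\xi^2/3$ be the variance of each parameter, so that $\phi_\tau(i)=N\beta^2s^2\,\mathbb E\|v_\tau\|^2$.

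**Network.** If $z$ has independent coordinates of variance $s$ and $u$ is a fixed vector, then

$$
\mathbb E\big[(z^\top u)^2\big]\ \ge\ \operatorname{Var}(z^\top u)=s\|u\|^2. \tag{A.1}
$$

The vector $a$ is independent of $h_\tau-h_0$, and each of the $N$ rows of $W$ is independent of $m_\tau-m_0$. We may therefore apply (A.1) conditionally to both layers. Between them we use $|\sigma(p)-\sigma(q)|\ge\beta|p-q|$, which holds because both slopes of $\sigma$ are at least $\beta$. This gives

$$
\ell_\tau(i)\ \ge\ s\,\mathbb E\|h_\tau-h_0\|^2
\ \ge\ \beta^2s\,\mathbb E\|W(m_\tau-m_0)\|^2
\ \ge\ N\beta^2s^2\,\mathbb E\|m_\tau-m_0\|^2. \tag{A.2}
$$

**Graph.** Given $(\mathcal G_0,A_\tau)$, the neighborhoods and the initial features are fixed, and every new neighbor has mean zero by item (3). Hence

$$
\mathbb E[m_\tau-m_0\mid\mathcal G_0,A_\tau]=\frac S{d_\tau(i)}-\frac S{d_0(i)}=v_\tau .
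$$

Jensen's inequality gives $\mathbb E\|m_\tau-m_0\|^2\ge\mathbb E\|v_\tau\|^2$, and so $\ell_\tau(i)\ge\phi_\tau(i)$ by (A.2).

**Growth.** By item (1), almost surely no nonempty set of rows of $X_0$ sums to zero, so $S\ne0$. Since degrees never decrease, neither does

$$
\|v_\tau\|=\left(\frac1{d_0(i)}-\frac1{d_\tau(i)}\right)\|S\| .
$$

It increases strictly from $\tau$ to $\tau+1$ when node $n+\tau+1$ links to $i$, which has positive probability by item (2). Squaring and taking expectations gives $\phi_{\tau+1}(i)>\phi_\tau(i)$ whenever $\phi_\tau(i)<\infty$. $\square$

## Appendix B: Proof for Theorem 2

*Proof.* Keep $s=\xi^2/3$ and put $D=\mathbb E\|m_\tau-m_0\|^2$. Inequality (A.2) does not use item (3), so the infimum is at least $N\beta^2s^2D$. For the reverse inequality we may assume $D<\infty$.

Take $a^*=0$, $W^*=0$ and $b^*=(-B,\dots,-B)$, with the same perturbation $\theta-\theta^*$ for every $B$. Since $a$ and $W$ are now centered, (A.1) is an equality for both layers:

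$$
\ell_\tau(i)=s\,\mathbb E\|h_\tau-h_0\|^2,\qquad \mathbb E\|W(m_\tau-m_0)\|^2=NsD .
$$

For each outcome, all coordinates of $Wm_0+b$ and $Wm_\tau+b$ are negative once $B$ is large, and then $h_\tau-h_0=\beta W(m_\tau-m_0)$. For every $B$ we also have $\|h_\tau-h_0\|\le\|W(m_\tau-m_0)\|$, because $\sigma$ is 1-Lipschitz. Dominated convergence gives $\ell_\tau(i)\to N\beta^2s^2D$ as $B\to\infty$.

The equivalence with (C) follows from $\phi_\tau(i)=N\beta^2s^2\,\mathbb E\|v_\tau\|^2$. $\square$

## Appendix C: Related Work

### C.1 Distortion and Stability of GNNs

The model and Theorem 1 are due to Lu et al. (2024), as is the idea of extracting a lower bound from the weight noise and the slope of the activation. Stability theory studies the opposite inequality. Zhang et al. (2025, Corollary 2) bound the expected change of a single-layer GCN from above by a network constant times the change in the filtered features. Inequality (A.2) is a lower bound with the same division between network and graph.

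### C.2 Signal Propagation in Random Networks

Following second moments one layer at a time is standard in the study of initialization (Glorot & Bengio, 2010; He et al., 2015). Price & Tanner (2019) use layerwise estimates to bound from below the length of a curve passed through a random ReLU network. We borrow this layerwise viewpoint and apply it to the difference of two inputs, with weights that need not be centered.
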